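\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{rem}[thm]{\bf{Remark}}
\newtheorem{prop}[thm]{\bf{Proposition}}

\numberwithin{equation}{section}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Stability of the NC-Proximal Average\\ via Strong Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The NC-proximal average interpolates between finitely many proper, lsc, prox-bounded functions. Hare and Planiden proved that, away from the vertices of the simplex of weights, it is $\mathcal{C}^{1+}$ in the space variable and that its value and gradient are locally Lipschitz in the weights. Their proof uses parametric prox-regularity and coderivative criteria for stability. We obtain all three conclusions from one elementary inequality, which compares the maximizers of two strongly concave functions. The argument needs none of the original hypotheses on the proximal mappings. We close with examples that mark the limits of the theorem.
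\end{abstract}

\section{Introduction}\label{intro}

The \emph{proximal average} of Bauschke, Lucet, and Trienis \cite{howto} joins two convex functions by an epi-continuous path of convex functions. It was extended to finitely many convex functions in \cite{proxbas}. In 2009, Hare \cite{proxave} introduced a version for two nonconvex functions, the \emph{NC-proximal average}, and Hare and Planiden \cite{ncmult} later carried it over to any finite family. The main result of \cite{ncmult} is a stability theorem, and this article gives a short proof of it.

For $f:\R^n\to\R\cup\{\infty\}$ and $r>0$, the \emph{Moreau envelope} and the \emph{proximal point mapping} are
$$e_rf(x):=\inf_y\left\{f(y)+\frac r2|y-x|^2\right\},\quad P_rf(x):=\argmin_y\left\{f(y)+\frac r2|y-x|^2\right\}.$$
Let $\Lambda$ be the unit simplex in $\R^m$, with vertices $e_1,\ldots,e_m$, and let $\delta:\Lambda\to[0,\infty)$ be a continuous function that vanishes exactly at the vertices. The NC-proximal average of $f_1,\ldots,f_m$ is
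\begin{equation}\label{eq:def}
PA_r(x,\lambda):=-e_{r+\delta(\lambda)}\left(-\sum_{i=1}^m\lambda_ie_rf_i\right)(x),\qquad\lambda\in\Lambda.
\end{equation}
The stability theorem \cite[Thm 4.5]{ncmult} concerns proper, lsc, prox-bounded functions $f_i$ and a parameter $r$ above their thresholds. With $F(x,\lambda):=-\sum_i\lambda_ie_rf_i(x)$ and $D^*$ the coderivative, its further hypotheses are these.
\begin{enumerate}
\item[(H1)] Each $P_rf_i$ is single-valued and Lipschitz continuous.
\item[(H2)] There is $\rho'<r$ such that $\langle x',w\rangle>-\rho'|w|^2$ whenever $w\neq0$ and $(x',\lambda')\in D^*(\partial_xF)(x,\lambda|v)(w)$.
\item[(H3)] $\Lip\left(\sum_i\lambda_iP_rf_i-I\right)\leq1$.
\end{enumerate}
Under (H1) and (H2), it asserts that $PA_r$ is well-defined and lower-$\mathcal{C}^2$ in $x$. With (H3) added and $\delta(\bar\lambda)>0$, it asserts that $PA_r(\cdot,\bar\lambda)\in\mathcal{C}^{1+}$ and that $PA_r$ and $\nabla_xPA_r$ are locally Lipschitz in $\lambda$ near $\bar\lambda$. Lastly, it asserts that $PA_r(\cdot,e_i)=f_i$ when $f_i+\frac r2|\cdot|^2$ is convex.

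The proof in \cite{ncmult} shows that $F$ is parametrically prox-regular by means of \cite{parapr}, checks the coderivative conditions of the stability theorem of Hare and Poliquin \cite[Thm 4.6]{proxmap}, and then refers to the proof of \cite[Thm 4.6]{proxave} for the remaining steps. We use none of these results. Up to a quadratic term, \eqref{eq:def} is the maximum of a function that is \emph{strongly concave} in its variable and \emph{linear} in a suitable parameter vector. Comparing two maximizers then controls the dependence on $x$, $\lambda$ and $\delta(\lambda)$ at once. Hypotheses (H1)--(H3) play no part in this. We need (H1) and (H2) only to show that $PA_r$ is finite at the vertices.

The ingredients are classical. The link between envelopes and conjugates is \cite[Ex 11.26]{rockwets}, and it is used in \cite[Prop 4.4]{ncmult} to obtain convexity. Smoothness in $x$ of a double envelope with unequal parameters is due to Lasry and Lions \cite{lasry}, and to Attouch and Az\'e \cite{attaze} for quadratically minorized functions; see \cite[Prop II.3]{homotopy} for a short proof by conjugacy. Chen, Wang, and Planiden, in their study of the case $\delta\equiv0$, show that an average of two envelopes is again an envelope \cite[Thm 5.1]{proxbdd}. Thus smoothness for fixed $\lambda$ is essentially known, although we prove it again. Comparing optimizers through quadratic growth is a standard device \cite[Prop 4.32]{bonshap}, and our gradient formula is of Danskin's type \cite{danskin}. The contribution here is to see that these devices give the whole stability theorem, including the dependence on $\lambda$, for which we know of no proof other than that of \cite{proxave,ncmult}.

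\begin{rem}\label{rem:reading}
Two points in \cite[Thm 4.5]{ncmult} need to be made precise. First, $\delta$ is introduced there as a continuous function, but the proof takes $\delta\in\mathcal{C}^2$. We prove an estimate for every continuous $\delta$, which gives the Lipschitz conclusions whenever $\delta$ is Lipschitz near $\bar\lambda$. Second, no base point is specified for {\rm(H2)}. We read it with one $\rho'$ for all base points $(x,\lambda,v)$, a choice that matters only at the vertices. Section \ref{example} shows that the theorem is false if $\delta$ is merely continuous, and also if $\rho'$ may depend on the base point.
\end{rem}

Section \ref{prelim} rewrites $PA_r$ as a conjugate function. Section \ref{concave} proves the comparison lemma, from which Section \ref{stab} deduces the stability theorem. Section \ref{example} contains the examples.

\section{Preliminaries}\label{prelim}

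We write $q:=|\cdot|^2$, and $g^*(u):=\sup_y\{\langle u,y\rangle-g(y)\}$ for the Fenchel conjugate. The class $\mathcal{C}^{1+}$ consists of the differentiable functions with locally Lipschitz gradient. Neighborhoods of a weight $\lambda$ are taken relative to $\Lambda$.

\begin{df}
A proper function $f$ is \emph{prox-bounded} if $e_rf\not\equiv-\infty$ for some $r>0$. Its \emph{threshold} is the infimum of these values of $r$.
\end{df}

\begin{df}
A function on $\R^n$ is \emph{lower-$\mathcal{C}^2$} if it is finite and, near each point, becomes convex when a multiple of $q$ is added.
\end{df}

We rely on three textbook facts about a convex function $g$ on $\R^n$ (see \cite{rockwets}).
\begin{enumerate}
\item[(F1)] If $g$ is finite, then it has a subgradient at every point and is Lipschitz on bounded sets.
\item[(F2)] If $g$ is proper and lsc, then $g^*$ is proper, lsc and convex, and $g^{**}=g$.
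\item[(F3)] If $g$ is finite and $t>0$, then $G:=g+\frac t2q$ has a unique minimizer $y$, and $G(z)\geq G(y)+\frac t2|z-y|^2$ for all $z$.
\end{enumerate}
(For (F3), $G$ is continuous and coercive, and the inequality is a rearrangement of the optimality condition $-ty\in\partial g(y)$.)

From now on $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ are proper, lsc and prox-bounded, and $r$ exceeds all of their thresholds. We abbreviate $s:=r+\delta(\lambda)$ and set
\begin{equation}\label{eq:h}
h_i(y):=\frac r2|y|^2-e_rf_i(y)=\sup_z\left\{r\langle y,z\rangle-f_i(z)-\frac r2|z|^2\right\}.
\end{equation}

\begin{prop}\label{prop:conj}
Each $h_i$ is finite and convex. For every $\lambda\in\Lambda$,
\begin{equation}\label{eq:conj}
PA_r(x,\lambda)+\frac s2|x|^2=\sup_y\left\{\langle sx,y\rangle-\sum_{i=1}^m\lambda_ih_i(y)-\frac{\delta(\lambda)}2|y|^2\right\},
\end{equation}
and this function of $x$ is proper, lsc and convex. If $f_i+\frac r2q$ is convex, then $PA_r(\cdot,e_i)=f_i$.
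\end{prop}
\textbf{Proof:} As $f_i$ is proper, $h_i$ is the supremum of a nonempty family of affine functions. As $r$ exceeds the threshold, $f_i\geq\alpha-\frac{r'}2|\cdot-\bar x|^2$ for some $r'<r$, $\alpha\in\R$ and $\bar x\in\R^n$, so this supremum is finite. By \eqref{eq:def},
$$PA_r(x,\lambda)=\sup_y\left\{\frac r2|y|^2-\sum_{i=1}^m\lambda_ih_i(y)-\frac s2|y-x|^2\right\},$$
and expanding the square gives \eqref{eq:conj}. The right side of \eqref{eq:conj} is the conjugate of a finite convex function evaluated at $sx$, so it is proper, lsc and convex by (F2). Since $h_i(y)=(f_i+\frac r2q)^*(ry)$, at $\lambda=e_i$ the identity becomes $PA_r(\cdot,e_i)+\frac r2q=(f_i+\frac r2q)^{**}$. The last claim now follows from (F2).\qed

\section{Strong Concavity}\label{concave}

The expression maximized in \eqref{eq:conj} is linear in the triple $(sx,\lambda,\delta(\lambda))$, so we take this triple as the parameter. For $p=(u,\lambda,t)$ in $\Omega:=\R^n\times\Lambda\times(0,\infty)$, define
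$$\Phi(y):=\left(y,\,-h_1(y),\ldots,-h_m(y),\,-\tfrac12|y|^2\right),\qquad\sigma(p):=\sup_y\langle p,\Phi(y)\rangle.$$
By (F1), $\Phi$ is Lipschitz on bounded sets.

\begin{lem}\label{lem:key}
For $p\in\Omega$, the supremum $\sigma(p)$ is attained at a unique point $y(p)$. If $p=(u,\lambda,t)$ and $p'=(u',\lambda',t')$ lie in $\Omega$, then $y=y(p)$ and $y'=y(p')$ satisfy
\begin{equation}\label{eq:key}
\frac{t+t'}2|y'-y|^2\leq\langle p'-p,\Phi(y')-\Phi(y)\rangle.
\end{equation}
The maps $y(\cdot)$ and $\sigma$ are Lipschitz on compact subsets of $\Omega$, and $\sigma$ is differentiable relative to $\Omega$, with gradient $\Phi(y(p))$.
\end{lem}
\textbf{Proof:} The function $-\langle p,\Phi(\cdot)\rangle$ is a finite convex function plus $\frac t2q$. By (F3), the maximizer exists and is unique, and
$$\frac t2|y'-y|^2\leq\langle p,\Phi(y)-\Phi(y')\rangle,\qquad\frac{t'}2|y'-y|^2\leq\langle p',\Phi(y')-\Phi(y)\rangle.$$
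The sum of these inequalities is \eqref{eq:key}.

By (F1), there is $c\geq0$ with $h_i\geq h_i(0)-c|\cdot|$ for all $i$. Comparing $y$ with $0$ gives
$$0\leq\langle p,\Phi(y)-\Phi(0)\rangle\leq(|u|+c)|y|-\frac t2|y|^2,$$
so $|y|\leq2(|u|+c)/t$. Now let $p,p'$ range over a compact subset of $\Omega$. Then $t,t'\geq\tau$ for some $\tau>0$, and $y,y'$ stay in a fixed ball, on which $\Phi$ has a Lipschitz constant $L$. By \eqref{eq:key} and the Cauchy--Schwarz inequality,
$$|y'-y|\leq\frac L\tau|p'-p|.$$
Finally, the optimality of $y'$ and of $y$ gives
$$\langle p'-p,\Phi(y)\rangle\leq\sigma(p')-\sigma(p)\leq\langle p'-p,\Phi(y')\rangle.$$
Since $\Phi(y)$ and $\Phi(y')$ are bounded, $\sigma$ is Lipschitz on the compact set. Since the two outer terms differ by at most $\frac{L^2}\tau|p'-p|^2$, it is differentiable with gradient $\Phi(y)$.\qed

\section{Stability}\label{stab}

The stability theorem now follows by substituting $p=(sx,\lambda,\delta(\lambda))$. None of (H1)--(H3) is assumed.

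\begin{thm}\textbf{[Stability of $PA_r$]}\label{thm:main}
Let $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ be proper, lsc and prox-bounded, and let $r$ exceed their thresholds. Then $PA_r(\cdot,\lambda)$ is proper and lsc for every $\lambda\in\Lambda$, and $PA_r(\cdot,e_i)=f_i$ whenever $f_i+\frac r2q$ is convex. If $\delta(\bar\lambda)>0$, then the following hold.
\begin{enumerate}
\item $PA_r(\cdot,\bar\lambda)$ is lower-$\mathcal{C}^2$ and $\mathcal{C}^{1+}$, and its gradient is globally Lipschitz.
\item There is a neighborhood $U$ of $\bar\lambda$ such that, for every bounded $X\subset\R^n$, some $K>0$ satisfies
\begin{align*}
|PA_r(x,\lambda')-PA_r(x,\lambda)|&\leq K\big(|\lambda'-\lambda|+|\delta(\lambda')-\delta(\lambda)|\big),\\
|\nabla_xPA_r(x,\lambda')-\nabla_xPA_r(x,\lambda)|&\leq K\big(|\lambda'-\lambda|+|\delta(\lambda')-\delta(\lambda)|\big)
\end{align*}
for all $x\in X$ and $\lambda,\lambda'\in U$.
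\item If $\delta$ is Lipschitz near $\bar\lambda$, in particular if $\delta\in\mathcal{C}^2$, then $PA_r$ and $\nabla_xPA_r$ are Lipschitz in $\lambda$ near $\bar\lambda$, uniformly for $x$ in bounded sets.
\end{enumerate}
\end{thm}
\textbf{Proof:} The opening claims are in Proposition \ref{prop:conj}. Suppose $t:=\delta(\lambda)>0$, and put $s=r+t$ and $p=(sx,\lambda,t)$. By \eqref{eq:conj} and Lemma \ref{lem:key},
\begin{equation}\label{eq:formulas}
PA_r(x,\lambda)=\sigma(p)-\frac s2|x|^2,\qquad\nabla_xPA_r(x,\lambda)=s\big(y(p)-x\big).
\end{equation}
Thus $PA_r(\cdot,\lambda)$ is finite, and so it is lower-$\mathcal{C}^2$ by Proposition \ref{prop:conj}. If only $x$ varies, then \eqref{eq:key} reads $t|y'-y|^2\leq s\langle x'-x,y'-y\rangle$. Hence $|y'-y|\leq\frac st|x'-x|$, and the gradient in \eqref{eq:formulas} is globally Lipschitz in $x$. This proves statement 1.

Choose a neighborhood $U$ of $\bar\lambda$ on which $\delta$ takes its values in a compact interval $T\subset(0,\infty)$, and a closed ball $B\supset X$. The map $(x,\lambda,t)\mapsto((r+t)x,\lambda,t)$ is Lipschitz on $B\times\Lambda\times T$ and has compact image in $\Omega$. By Lemma \ref{lem:key}, both right sides in \eqref{eq:formulas} are Lipschitz functions of $(x,\lambda,t)$ on $B\times\Lambda\times T$. This gives statement 2, and statement 3 is a special case.\qed\medskip

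One assertion of \cite[Thm 4.5]{ncmult} remains, namely that $PA_r(\cdot,\lambda)$ is lower-$\mathcal{C}^2$ at the vertices too. By Proposition \ref{prop:conj} this is only a question of finiteness, and it suffices to translate (H2) into strong convexity of $h_i$. We use Rademacher's theorem (a Lipschitz map is differentiable almost everywhere) and one direct consequence of the definition of the coderivative: if a map $S$ has Jacobian $J$ at $z$, then $(J^\top w,-w)$ is a regular normal to its graph there, so $J^\top w\in D^*S(z|S(z))(w)$. This remains true when $S$ is restricted to a set containing $z$, so it does not matter whether $F$ is defined for $\lambda\notin\Lambda$.

\begin{cor}\label{cor:vertex}
In the setting of Theorem \ref{thm:main}, assume {\rm(H1)} and {\rm(H2)}. Then $PA_r(\cdot,\lambda)$ is lower-$\mathcal{C}^2$ for every $\lambda\in\Lambda$.
\end{cor}
\textbf{Proof:} Only $\lambda=e_i$ needs attention. By \eqref{eq:h}, $rP_rf_j$ is a selection of $\partial h_j$. It is continuous, so $\nabla h_j=rP_rf_j$, and
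$$\partial_xF(x,\lambda)=\sum_{j=1}^m\lambda_j\big(\nabla h_j(x)-rx\big).$$
For almost every $x$, this map is differentiable at $(x,e_i)$, with partial Jacobian $\nabla^2h_i(x)-rI$ in $x$. At such points (H2) gives $\langle\nabla^2h_i(x)w,w\rangle\geq(r-\rho')|w|^2$ for all $w$. As $\nabla h_i$ is Lipschitz, the mollifications of $h_i-\frac{r-\rho'}2q$ have positive semidefinite Hessians, so this function is convex. By (F3), the supremum in \eqref{eq:conj} is finite at $\lambda=e_i$.\qed\medskip

Theorem \ref{thm:main} and Corollary \ref{cor:vertex} contain every conclusion of \cite[Thm 4.5]{ncmult}, read as in Remark \ref{rem:reading}. Lemma \ref{lem:key} also gives differentiability in the weights, which is not part of that theorem.

\begin{cor}\label{cor:joint}
In the setting of Theorem \ref{thm:main}, let $\delta$ be positive and $\mathcal{C}^{1+}$ on a relatively open set $U\subset\Lambda$. Then $PA_r$ is $\mathcal{C}^{1+}$ jointly in $(x,\lambda)$, relative to $\R^n\times U$.
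\end{cor}
\textbf{Proof:} The gradient $\Phi(y(\cdot))$ of $\sigma$ is locally Lipschitz by Lemma \ref{lem:key}. Apply the chain rule to the first formula in \eqref{eq:formulas}.\qed

\section{Examples}\label{example}

In all three examples $n=1$, $m=2$ and $r=1$. The first shows that Theorem \ref{thm:main} reaches beyond (H1). Let $f_1$ and $f_2$ be the indicator functions of $\{-1,1\}$ and $\{0\}$, so that $P_1f_1(0)=\{-1,1\}$. Then $h_1(y)=|y|-\frac12$ and $h_2=0$, and for $\delta(\lambda)>0$ formula \eqref{eq:conj} gives
$$PA_1(x,\lambda)=\frac{\big(\max\{s|x|-\lambda_1,0\}\big)^2}{2\delta(\lambda)}+\frac{\lambda_1}2-\frac s2x^2.$$
This function of $x$ is $\mathcal{C}^{1+}$, as the theorem predicts, and it is not $\mathcal{C}^2$.

The second example shows that the condition on $\delta$ in statement 3 is necessary. Let $f_1=f_2=\frac12q$. Then $P_1f_i=\frac12I$ and $\partial_xF(x,\lambda)=-\frac x2$ for $\lambda\in\Lambda$, so (H1)--(H3) hold with $\rho'=\frac34$. Here $h_i=\frac14q$, and
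$$PA_1(x,\lambda)=\frac14\left(1+\frac1{1+2\delta(\lambda)}\right)x^2.$$
The map $t\mapsto(1+2t)^{-1}$ is bi-Lipschitz on bounded subsets of $[0,\infty)$. So for $x\neq0$, each of $PA_1(x,\cdot)$ and $\nabla_xPA_1(x,\cdot)$ is Lipschitz near $\bar\lambda$ if and only if $\delta$ is. Both fail to be so at $\bar\lambda=(\frac12,\frac12)$ for the continuous function $\delta(\lambda)=\lambda_1\lambda_2(1+|\lambda_1-\lambda_2|^{1/2})$.

The third example shows that Corollary \ref{cor:vertex} needs a single $\rho'$ for all base points. Let
$$f_1(x)=f_2(x)=\begin{cases}-\sqrt{1-x^2}-\frac12x^2,&|x|\leq1,\\ \infty,&|x|>1.\end{cases}$$
Then $h_i(y)=\sqrt{1+y^2}$ and $P_1f_i=h_i'$. Since $0<h_i''\leq1$, both (H1) and (H3) hold. The derivative of $\partial_xF$ in $x$ is $h_i''-1>-1$, so the inequality in (H2) holds at each base point with some $\rho'<1$ that depends on the point. However, $f_i+\frac12q$ is convex, so $PA_1(\cdot,e_i)=f_i$. This function is not finite, and hence it is not lower-$\mathcal{C}^2$.

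\section{Conclusion}

The excess $\delta(\lambda)$ of the outer prox-parameter over the inner one makes the problem defining $PA_r$ strongly concave, and this alone accounts for the stability of the NC-proximal average. Away from the vertices, $PA_r$ is $\mathcal{C}^{1+}$ in $x$ for arbitrary proper, lsc, prox-bounded functions. Its value and gradient are locally Lipschitz in $\lambda$ when $\delta$ is, and it is jointly $\mathcal{C}^{1+}$ when $\delta$ is $\mathcal{C}^{1+}$.

\end{document}
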